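\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,latexsym}
\usepackage[square,numbers]{natbib}
\newtheorem{defn}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\def\A{\mathbf A}
\def\B{\mathbf B}
\def\E{\mathbf E}
\def\G{\mathbf G}
\def\Hm{\mathbf H}
\def\I{\mathbf I}
\def\K{\mathbf K}
\def\Om{\mathbf O}
\def\Pm{\mathbf P}
\def\Rm{\mathbf R}
\def\Sm{\mathbf S}
\def\U{\mathbf U}
\def\W{\mathbf W}
\def\X{\mathbf X}
\def\Gam{\mathbf \Gamma}
\def\Ex{\mathbb E}
\def\F{\mathcal F}
\def\Z{\mathcal Z}
\def\im{\mathrm i}
\newcommand{\iid}{\stackrel{iid}{\sim}}

\begin{document}
\pagestyle{plain}

\title{\Large \bf Learning 1-Dimensional Submanifolds \\
Without Loss of Power: A Sharp Threshold \\
for Tests on Random Dot Product Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study tests about the Fr\'echet means of communities of vertices in a random dot product graph whose latent positions lie on an unknown curve of bounded curvature. Trosset, Gao, Tang, and Priebe showed that, for communities of fixed size and a fixed alternative, a test that learns the curve from $m$ auxiliary vertices has the same limiting power as a test that knows the curve. We determine how far this phenomenon extends when the average degree has order $\Delta\gg\log^2m$. For two communities of effective size $s$ that are spread along the curve, the power of the test based on the true arc lengths can be attained uniformly, without knowledge of the curve, if and only if $s=o(\Delta^2\log^2m)$. If the curve is known, then $s=o(\Delta^3)$ suffices. For communities of bounded size, we replace pointwise convergence of power by uniform convergence, which covers local alternatives. For two communities that are concentrated at points, we construct a learnt score test that is asymptotically most powerful unbiased, even among tests that know the curve and every auxiliary latent position. Our tests apply Isomap to points obtained by deconvolving the adjacency matrix. The resulting error in arc length can be smaller than the variance of an estimated latent position.
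\end{abstract}

\newpage
\tableofcontents
\newpage

\section{Introduction}
\label{intro}

A test can gain power by ignoring alternatives that cannot occur. In a random dot product graph \cite{YS}, each vertex has a latent position in Euclidean space, and these positions may be confined to a curve \cite{LSM}. Only displacements along the curve are then possible. If the curve is unknown, it must be learned from the same graph that is to be tested.

Trosset, Gao, Tang, and Priebe \cite{TGTP} proposed learning the curve by applying Isomap \cite{isomap} to estimated latent positions. They tested hypotheses about the Fr\'echet means of small communities. Their main theorem asserts that, as the number $m$ of auxiliary vertices increases, the power of the learnt test approaches the power of a test that knows the curve. Acharyya et al.\ \cite{AATPP} obtained analogous results for regression. Recently, Trosset and Priebe \cite{TP} established convergence to an oracle risk for general decision problems on manifolds of any dimension.

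The theorems in \cite{TGTP,TP} fix the communities' sizes and distributions, then pass to a limit in which the latent positions are known exactly. This leaves two questions open. First, if each community occupies a single point, as in the simulations of \cite{TGTP}, then restricted and unrestricted tests alike have limiting power one. What happens at the local alternatives that distinguish them? Du and Tang \cite{DT} and Xie \cite{Xie} calculated local power for comparing two vertices, but their tests do not use a curve. Second, errors in the learnt curve are shared by all the members of a community, so averaging does not remove them. How large can communities be before learning the curve entails a loss of power?

We answer both questions for curves of bounded curvature and graphs whose average degree has order $\Delta\gg\log^2m$. For communities of bounded size, we construct a learnt test whose power function is \emph{uniformly} close to that of the known-curve test of \cite{TGTP} (Theorem~\ref{thm:small}). For communities concentrated at points, a learnt score test attains the local power envelope of unbiased tests that know the curve (Theorem~\ref{thm:score}). In the example of \cite{TGTP}, it is strictly more powerful than their known-curve test. Our main result (Theorem~\ref{thm:main}) concerns two dispersed communities of growing effective size $s$. The curve can be learned without loss of power if and only if
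\[
s=o\left(\Delta^2\log^2m\right).
\]
Necessity applies to all tests. Sufficiency allows the communities to contain a positive fraction of the vertices whenever $\Delta\geq\sqrt m$.

Our statistic differs from that of \cite{TGTP}, and its construction borrows several ideas. We fix coordinates by out-of-sample embedding \cite{OOS} and the three-view symmetrization used for latent variable models \cite{AGHKT}. We denoise by local averaging, as in \cite{GSY}, but with a deconvolution kernel. Such kernels, and their logarithmic bandwidths, come from \cite{SC,Fan}; deconvolution was applied to manifolds in \cite{GPVW}. Our kernel is built from a generating function of weighted star counts, the statistics with which Abbe, Li, and Sly \cite{ALS} estimated moments of a sparse graphon. Our analysis of shortest paths is a version for noisy data of the second-order bounds in \cite{AB,AC}, which refine \cite{BSLT}. Finally, we split edges to decouple a preliminary estimate from its correction, in the manner of \cite{Schick}.

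Section~\ref{rdpg} specifies the model and Section~\ref{tests} describes the tests. Section~\ref{converge} analyzes the learnt arc lengths. Section~\ref{power} contains the three theorems on power, and Section~\ref{discuss} discusses their scope.

\section{Random Dot Product Graphs}
\label{rdpg}

We include a sparsity factor $\rho$ in the model. The case $\rho=1$ is the one studied in \cite{TGTP}.

\begin{defn}[RDPG]
Let $\X$ have rows $x_1^\top,\ldots,x_n^\top$, where $x_i\in\Re^k$ and $x_i^\top x_j\in[0,1]$. For $\rho\in(0,1]$, set $\Pm=\rho\X\X^\top$. We write $\A\sim\mbox{\rm RDPG}(\X,\rho)$ if $\A$ is symmetric with zero diagonal and the $A_{ij}$, $i<j$, are independent Bernoulli variables with means $P_{ij}$. We set $\E=\A-\Pm$.
\end{defn}

\begin{defn}[regular curve]
Fix $k$ and $c\in(0,1/2)$. Let $\gamma:[0,L]\to\Re^k$ be a $C^2$ curve parametrized by arc length and let $\nu$ be a probability density on $[0,L]$. The pair $(\gamma,\nu)$ is \emph{regular} if, for all $t,t'\in[0,L]$,
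\begin{enumerate}
\item $L\geq c$, $\|\ddot\gamma(t)\|\leq1/c$, and $\|\gamma(t)-\gamma(t')\|\geq c|t-t'|$;
\item $q(t,t')=\gamma(t)^\top\gamma(t')\in[0,1]$;
\item $c\leq\nu(t)\leq1/c$, and $\G=\int\gamma\gamma^\top\nu\,dt\succeq c\I$.
\end{enumerate}
Its \emph{interior set} is
\[
J=\{t\in[c,L-c]\;:\;c\leq q(t,t')\leq1-c\mbox{ for all }t'\}.
\]
\label{def:regular}
\end{defn}

A regular curve lies in the unit ball and has length at most $2/c$.

\subparagraph{Example 1}
The running example of \cite{TGTP} is the Hardy--Weinberg curve $\psi(\tau)=(\tau^2,2\tau(1-\tau),(1-\tau)^2)$, with $\tau$ uniform on $[0,1]$ and $\rho=1$. After reparametrization, it is regular for small $c$. Because $\psi(\tau)^\top\psi(\tau')$ is a convex combination of the coordinates of $\psi(\tau)$, any closed subarc that omits the endpoints lies in $J$ if $c$ is small enough.
\hfill$\Box$

\bigskip

Throughout, $(\gamma,\nu)$ is regular and $x_i=\gamma(t_i)$. There is a set $V$ of $m$ auxiliary vertices, for which $t_i\iid\nu$. There are two known communities $S_1,S_2$ of sizes $s_1,s_2$, for which $t_i\iid h_1$ and $t_i\iid h_2$ respectively. All the $t_i$ are independent. We set $\Delta=m\rho$ and $\sigma=\Delta^{-1/2}$, and assume that
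\begin{equation}
s_1+s_2\leq m\qquad\mbox{and}\qquad\Delta/\log^2m\to\infty.
\label{eq:standing}
\end{equation}
The quantities $k$, $c$, and $\rho$ are treated as known.

Limits are taken as $m\to\infty$, with $k$ and $c$ fixed, along an \emph{arbitrary} sequence of models $(\gamma,\nu,h_1,h_2)$. Our conclusions are therefore uniform over the models that satisfy their hypotheses. An event holds \emph{with high probability} if its probability tends to one. The letter $C$ and the notation $O(\cdot)$ involve constants that depend only on $k$, $c$, and a kernel fixed below. The norm of a matrix is its spectral norm unless marked otherwise.

\begin{defn}[adjacency spectral embedding]
Let the diagonal matrix $\mathbf\Lambda$ contain the positive parts of the $k$ largest eigenvalues of $\A$, and let $\U$ contain corresponding orthonormal eigenvectors. The ASE of $\A$ is $\hat\X=\rho^{-1/2}\U\mathbf\Lambda^{1/2}$. The \emph{aligned} ASE is $\tilde\X=\hat\X\Om$, where the orthogonal matrix $\Om$ minimizes $\|\hat\X\Om-\X\|_F$.
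\end{defn}

We require three published results.
\begin{description}
\item[(F1)] \cite[Theorem 5.2]{LR}. If a graph on $N$ vertices has independent edges with probabilities at most $d/N$, where $d\geq\log N$, then $\|\A-\Ex\A\|\leq C\sqrt d$ with probability at least $1-1/N$.
\item[(F2)] \cite[Lemma 5.4]{Tu}. For $N\times k$ matrices $\hat\X$ and $\X$,
\[
\min_{\Om}\|\hat\X\Om-\X\|_F^2\leq
\frac{\|\hat\X\hat\X^\top-\X\X^\top\|_F^2}{2(\sqrt2-1)\lambda_{\min}(\X^\top\X)}.
\]
\item[(F3)] \cite{DK}. Let $\Pi,\Pi'$ project on the leading $k$-dimensional eigenspaces of the symmetric matrices $\B,\B'$. If $\lambda_k(\B')-\lambda_{k+1}(\B)\geq g>0$, then $\|\Pi-\Pi'\|_F\leq\sqrt2\,\|(\B-\B')\Pi'\|_F/g$.
\end{description}

The following expansion is of a familiar kind \cite{CLT,Xie}. We prove it in the uniform form that we need, using the leave-one-out device of \cite{AFWZ}. Write $E_i$ for column $i$ of $\E$ and $\tilde x_i^\top$ for row $i$ of $\tilde\X$.

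\begin{lemma}
Suppose that $\A\sim\mbox{\rm RDPG}(\X,\rho)$, where $\X$ is nonrandom, has between $m/4$ and $2m$ rows, and satisfies $\Gam=\X^\top\X\succeq(cm/8)\I$. Then $\|\tilde\X-\X\|_F=O_P(\sigma\sqrt m)$ and, for any specified $i$,
\[
\tilde x_i=x_i+(\rho\Gam)^{-1}\X^\top E_i+O_P(\sigma^2).
\]
\label{lm:ase}
\end{lemma}

\subparagraph{Proof}
By (F1), $\|\E\|=O_P(\sqrt\Delta)$, whereas the $k$ nonzero eigenvalues of $\Pm$ have order $\Delta$. The matrix $\rho\hat\X\hat\X^\top-\Pm$ has rank at most $2k$ and norm at most $2\|\E\|$. The first assertion follows from (F2).

Set $\Rm=\tilde\X-\X$ and $\Sm=\X^\top\Rm$. Optimality of the alignment makes $\Sm$ symmetric, and $\|\Sm\|=O_P(m\sigma)$. With high probability,
\begin{equation}
\rho\X\X^\top\tilde\X+\E\tilde\X=\A\tilde\X=\rho\tilde\X\tilde\X^\top\tilde\X.
\label{eq:eigen}
\end{equation}
Multiplying on the left by $\X^\top/\rho$ gives
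\[
\Gam\Sm+\Sm\Gam=\X^\top\E\tilde\X/\rho-2\Sm^2-(\Gam+\Sm)\Rm^\top\Rm.
\]
Now $\X^\top\E\X=O_P(m)$ by its first two moments, and $\X^\top\E\Rm=O_P(m)$ by the preceding bounds. Hence the right side is $O_P(m^2\sigma^2)$. Diagonalizing $\Gam$ shows that $\Sm=O_P(m\sigma^2)$, and so $\tilde\X^\top\tilde\X=\Gam+O_P(m\sigma^2)$. As $E_i^\top\X=O_P(\sqrt\Delta)$, row $i$ of (\ref{eq:eigen}) yields the second assertion once we show that $E_i^\top\tilde\X=E_i^\top\X+O_P(1)$.

Obtain $\A'$ from $\A$ by replacing row and column $i$ with those of $\Pm$. Then $\A'$ is independent of $E_i$ and $\|\A'-\Pm\|\leq\|\E\|$. Let $\hat\Pi,\Pi',\Pi$ be the leading eigenprojections of $\A,\A',\Pm$, and let $\U'$ contain the leading eigenvectors of $\A'$. The eigenvector equation shows that row $i$ of $\U'$ has norm $O_P(\rho\sqrt m/\Delta)=O_P(m^{-1/2})$. Also $\|E_i\|=O_P(\sqrt\Delta)$, and $\Ex\|E_i^\top\B\|^2\leq\rho\|\B\|_F^2$ for nonrandom $\B$. By (F3),
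\[
\|\hat\Pi-\Pi'\|_F=O_P\left(\frac{\|E_i^\top\U'\|+\|E_i\|m^{-1/2}}{\Delta}\right)=O_P\left(\frac{\sqrt\rho}{\Delta}\right)
\]
and $\|\Pi'-\Pi\|_F=O_P(\sigma)$. Therefore
\[
\|E_i^\top(\hat\Pi-\Pi)\|\leq\|E_i\|\,\|\hat\Pi-\Pi'\|+\|E_i^\top(\Pi'-\Pi)\|=O_P(m^{-1/2}).
\]
Because $\tilde\X=\hat\Pi\tilde\X$ and $\Pi\tilde\X=\X(\I+\Gam^{-1}\Sm)$, we conclude that $E_i^\top\tilde\X=E_i^\top\X+O_P(1)$.
\hfill$\Box$

\section{One- and Two-Sample Tests}
\label{tests}

Let $\theta_1$ and $\theta_2$ be the means of $h_1$ and $h_2$. The Fr\'echet means of the communities with respect to arc length are $\gamma(\theta_1)$ and $\gamma(\theta_2)$. The $2$-sample problem is to test $H_0:\theta_1=\theta_2$ at level $\alpha\in(0,1)$. Define the \emph{effective size} $s$ by
\[
1/s=1/s_1+1/s_2.
\]
We write $C_\alpha=\Phi^{-1}(1-\alpha/2)$, and $\beta(\mu)=\Pr(|N+\mu|\geq C_\alpha)$ for a standard normal $N$.

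In the $1$-sample problem, $S_2$ is empty and $\theta_2=t_0$, where $p_0=\gamma(t_0)$ is the hypothesized Fr\'echet mean. In that case $s=s_1$, terms that involve $1/s_2$ are omitted, and an average over $S_2$ is replaced by the corresponding value for $p_0$. As in \cite{TGTP}, the $1$-sample problem presumes that $p_0$ is supplied in the coordinates of the embedding. The learnt $2$-sample tests require no such information.

\subsection{Unrestricted Testing}
\label{unrestricted}

Unrestricted tests compare estimated positions in $\Re^k$. For $s_1=s_2=1$, Du and Tang \cite{DT} obtained a $\chi^2_k$ test from the ASE. Xie \cite{Xie} improved its local power by using the one-step estimator of \cite{XX}. The resulting statistic is asymptotically noncentral $\chi^2_k$, with noncentrality given by the Fisher information for the difference of the two positions.

\subsection{Testing Restricted to the True Submanifold}
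\label{restricted}

If $\gamma$ and the aligning rotation are known, let $\tilde t_i$ minimize $\|\tilde x_i-\gamma(t)\|$. The benchmark statistic of \cite{TGTP}, with the Euclidean weighting used in their simulations, is
\[
T_1=\left|\frac1{s_1}\sum_{i\in S_1}\tilde t_i-\frac1{s_2}\sum_{i\in S_2}\tilde t_i\right|.
\]

\subsection{Testing Restricted to a Learnt Submanifold}
\label{learnt}

Set
\[
b=\max\left\{50(\Delta\log m)^{-1/2},\;m^{-0.27}\right\}.
\]
It follows from (\ref{eq:standing}) that $b\to0$, $\Delta b\to\infty$, $mb^3\to\infty$, and
\begin{equation}
\sigma^3+(m\Delta)^{-1/2}=o(b^2),\qquad b^2=o(\sigma).
\label{eq:b}
\end{equation}
For the term $(m\Delta)^{-1/2}$, note that $b^2$ is at least the product of the two quantities that define $b$.

Fix a smooth even probability density $\vartheta$ supported in $\{\omega\in\Re^k:\|\omega\|\leq1/2\}$, and set
\[
\varphi_0(y)=\left[\int\vartheta(\omega)\cos(\omega^\top y)\,d\omega\right]^2,\qquad
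\varphi_l(y)=y_l\,\varphi_0(y),\quad l=1,\ldots,k.
\]
Then $\varphi_0\geq0$, and $\varphi_0\geq1/2$ on the unit ball. Each $\varphi_l$ is a Schwartz function of the form $\varphi_l(y)=\int\check\varphi_l(\omega)e^{\im\omega^\top y}d\omega$, where $\check\varphi_l$ is smooth and supported in the unit ball.

We estimate arc lengths in four steps.
\begin{enumerate}

\item \emph{Fix coordinates.} Partition $V$, without reference to the data, into blocks $V_1,V_2,V_3$ whose sizes $m_1,m_2,m_3$ differ by at most one. Compute the ASE of each of the three induced subgraphs and project each row on the unit ball, obtaining $u_j$ for $j\in V$. For $a\neq a'$, set
\[
\Hm_{aa'}=\frac1{\rho m_am_{a'}}\sum_{i\in V_a}\sum_{j\in V_{a'}}A_{ij}u_iu_j^\top.
\]
Let $\hat\K_1$ be the positive definite square root of the symmetric part of $\Hm_{13}\Hm_{23}^{-1}\Hm_{21}$, and let $\hat\K_a=\Hm_{a1}\hat\K_1^{-1}$ for $a=2,3$. For $j\in V_a$, set $w_j=\hat\K_a^{-1}u_j$. Each community vertex $i$ receives three estimated positions,
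\[
Y_i^a=\frac1{\rho m_a}\sum_{j\in V_a}A_{ij}w_j,\qquad a=1,2,3.
\]

\item \emph{Denoise the curve.} For each $g$ in the grid $(b/\sqrt k)\mathbb Z^k$ with $\|g\|\leq2$, and for $l=0,\ldots,k$, compute
\[
N_l(g)=\frac1{m_2}\sum_{i\in V_2}\operatorname{Re}\int\check\varphi_l(\omega)e^{-\im\omega^\top g/b}
\prod_{j\in V_1}\left(1+\frac{\im A_{ij}\,\omega^\top u_j}{\rho m_1b}\right)d\omega.
\]
Let $\Z$ be the set of points
\[
z_g=\hat\K_1^{-1}\left[g+\frac b{N_0(g)}\left(N_1(g),\ldots,N_k(g)\right)^\top\right]
\]
for which $N_0(g)\geq cb/8$.

\item \emph{Apply Isomap.} Set $\epsilon=2C_0b/c$, where $C_0$ is the constant in Lemma~\ref{lm:denoise}. Let $d_G$ be shortest path distance on the $5\epsilon$-neighborhood graph of $\Z$, with Euclidean edge weights. Let $z_*$ belong to a pair at maximal distance, and embed $\Z$ in $\Re$ by $r(z)=d_G(z_*,z)$. For each $z$, choose $z'\in\Z$ with $\epsilon/2\leq|r(z')-r(z)|\leq4\epsilon$. Define a unit tangent and an affine function by
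\[
v(z)=\operatorname{sign}\left(r(z')-r(z)\right)\frac{z'-z}{\|z'-z\|},\qquad
\ell_z(y)=r(z)+v(z)^\top(y-z).
\]

\item \emph{Place the communities.} Reading block indices modulo $3$, let $z_i^a$ be the point of $\Z$ nearest to $Y_i^{a-1}$, and set
\[
\hat t_i=\frac13\sum_{a=1}^3\ell_{z_i^a}\left(Y_i^a\right).
\]

\end{enumerate}
Ties are broken by a fixed rule. If a step cannot be carried out, we do not reject; Section~\ref{converge} shows that the probability of this event tends to zero. The learnt test statistic is
\[
\hat T_1=\left|\frac1{s_1}\sum_{i\in S_1}\hat t_i-\frac1{s_2}\sum_{i\in S_2}\hat t_i\right|.
\]

The coordinates of Step~1 differ from the latent coordinates by an orthogonal matrix $\W$, identified in Lemma~\ref{lm:coord}. In the $1$-sample problem, the value for $p_0$ is $\hat t_0=\ell_z(\W p_0)$, where $z\in\Z$ is nearest to $\W p_0$. If the curve $\W\gamma$ is known, then Steps 2 and 3 can be replaced by taking $\Z=\W\gamma([0,L])$, with $r$ the true arc length and $v$ the true tangent. We call this the \emph{known-curve version} of the procedure.

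\section{Convergence Analysis}
\label{converge}

An estimated latent position has error of order $\sigma$. We will show that the part of the error in $\hat t_i$ that does not average out is only $O_P(b^2)$. Let $\F$ be the $\sigma$-field generated by all of the latent positions and by the edges between auxiliary vertices.

\subsection{Coordinate Structure}

Set $\K_a=m_a^{-1}\sum_{j\in V_a}u_jx_j^\top$.

\begin{lemma}
With high probability, the singular values of each $\K_a$ lie in $[c/2,1]$. The orthogonal matrix $\W=(\K_1\K_1^\top)^{-1/2}\K_1$ satisfies
\[
\hat\K_a=\K_a\W^\top+O_P\left((m\Delta)^{-1/2}\right),\qquad
\frac1m\sum_{j\in V}\left\|w_j-\W\G^{-1}x_j\right\|^2=o_P(1).
\]
In particular, $\|\hat\K_a^{-1}\|\leq C$ and $\|\hat\K_a^{-1}\K_a-\W\|\leq b^2$ with high probability.
\label{lm:coord}
\end{lemma}

\subparagraph{Proof}
By Chebyshev's inequality, $m_a^{-1}\sum_{j\in V_a}x_jx_j^\top=\G+o_P(1)$. Apply Lemma~\ref{lm:ase} conditionally on the latent positions. Projection on the unit ball does not increase the error, so there are orthogonal $\Om_a$ for which $m_a^{-1}\sum_{j\in V_a}\|u_j-\Om_ax_j\|^2=o_P(1)$. Thus $\K_a=\Om_a\G+o_P(1)$. Also $\|\K_a\|\leq1$, because $u_j$ and $x_j$ lie in the unit ball.

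Condition on the latent positions and the edges within blocks. Then $\Hm_{aa'}$ has mean $\K_a\K_{a'}^\top$, and its entries have variances at most $(\rho m_am_{a'})^{-1}\leq C/(m\Delta)$. Observe that
\[
(\K_1\K_3^\top)(\K_2\K_3^\top)^{-1}(\K_2\K_1^\top)=\K_1\K_1^\top,\qquad
(\K_1\K_1^\top)^{1/2}=\K_1\W^\top=\W\K_1^\top,
\]
and $\K_a\K_1^\top(\W\K_1^\top)^{-1}=\K_a\W^\top$. Inversion and the square root are Lipschitz near these well-conditioned matrices, which proves the expansion of $\hat\K_a$. It follows that $\hat\K_a^{-1}=\W\G^{-1}\Om_a^\top+o_P(1)$, which proves the assertion about the $w_j$. The last assertion follows from (\ref{eq:b}).
\hfill$\Box$

\subsection{Probability Structure}

The product in Step~2 is a nearly unbiased estimator of $\exp(\im\omega^\top\K_1x_i/b)$. Consequently, $N_l(g)$ estimates a kernel average over the \emph{noiseless} curve,
\[
n_l(g)=\int_0^L\varphi_l\left(y_g(t)\right)\nu(t)\,dt,\qquad y_g(t)=\frac{\K_1\gamma(t)-g}b.
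\]
Let $t_g$ minimize $\|y_g(t)\|$. If the singular values of $\K_1$ lie in $[c/2,1]$, then
\begin{equation}
\|y_g(t)\|\geq\tfrac12\|y_g(t)-y_g(t_g)\|\geq\frac{c^2|t-t_g|}{4b}.
\label{eq:local}
\end{equation}

\begin{lemma}
With high probability, $\max_{l,g}|N_l(g)-n_l(g)|\leq b^2$.
\label{lm:deconv}
\end{lemma}

\subparagraph{Proof}
Condition on the latent positions and edges within $V_1$, and suppose that the singular values of $\K_1$ lie in $[c/2,1]$. The $m_2$ summands of $N_l(g)$ are then iid. Consider one of them, $B_g$, corresponding to $i\in V_2$, and condition also on $t_i$.

For complex $\omega$ with $\|\omega\|\leq2$, set $d_j=\im\omega^\top u_j/(\rho m_1b)$ and
\[
\zeta(\omega)=\prod_{j\in V_1}(1+A_{ij}d_j)\,e^{-P_{ij}d_j}.
\]
This function is entire. Because $\sum_jP_{ij}d_j=\im\omega^\top\K_1x_i/b$,
\begin{equation}
B_g=\operatorname{Re}\int\check\varphi_l(\omega)\,\zeta(\omega)\,e^{\im\omega^\top y_g(t_i)}\,d\omega.
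\label{eq:summand}
\end{equation}
For large $m$ we have $m_1\geq m/4$, and so
\[
|d_j|\leq\frac8{\Delta b}\leq1,\qquad
\sum_jP_{ij}|d_j|^2\leq\frac{16}{\Delta b^2}\leq\frac{16\log m}{2500},\qquad
\sum_j|P_{ij}d_j|^2\leq\frac{16}{mb^2}\leq1.
\]
If $|d|\leq1$, then $|1+d|^4\leq1+4\operatorname{Re}d+11|d|^2$ and $|(1+d)e^{-d}-1|\leq|d|^2$. By independence of the edges,
\[
\Ex\left(|\zeta(\omega)|^4\mid t_i\right)\leq\exp\Big(11\sum_jP_{ij}|d_j|^2\Big)\leq m^{0.1}
\]
and
\[
\left|\Ex\left(\zeta(\omega)\mid t_i\right)-1\right|
=\Big|\prod_j(1+P_{ij}d_j)e^{-P_{ij}d_j}-1\Big|\leq\frac C{mb^2}.
\]
Apply Cauchy's formula on polydiscs with radii $k^{-1/2}$, together with Minkowski's inequality. On the real unit ball, the derivatives of $\zeta$ and of $\Ex(\zeta\mid t_i)-1$ of order at most $2k$ obey the same two bounds, up to constant factors.

Let $\eta(y)=(1+\|y\|^2)^{-k}$. Integrating (\ref{eq:summand}) by parts with the operator $(1-\nabla_\omega^2)^k$, we obtain
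\[
\Ex(B_g^4\mid t_i)\leq Cm^{0.1}\eta(y_g(t_i))^4,\qquad
\left|\Ex(B_g\mid t_i)-\varphi_l(y_g(t_i))\right|\leq\frac{C\eta(y_g(t_i))}{mb^2}.
\]
Set $\eta_g=\int\eta(y_g(t))\nu(t)\,dt$. By (\ref{eq:local}), $\eta_g\leq Cb$. The sum of $\eta$ over any translate of $k^{-1/2}\mathbb Z^k$ is bounded, so $\sum_g\eta_g\leq C$. Averaging over $t_i$ gives
\[
|\Ex N_l(g)-n_l(g)|\leq\frac C{mb}=o(b^2),\qquad
\Ex B_g^2\leq Cm^{0.05}\eta_g,\qquad\Ex B_g^4\leq Cm^{0.1}\eta_g.
\]
By the formula for the fourth central moment of an iid average,
\[
\sum_g\Ex\left[N_l(g)-\Ex N_l(g)\right]^4\leq Cm^{0.1}\sum_g\left(\frac{\eta_g^2}{m^2}+\frac{\eta_g}{m^3}\right)\leq\frac{Cm^{0.1}b}{m^2}.
\]
The probability that some $N_l(g)$ differs from its mean by more than $b^2/2$ is therefore at most $Cm^{0.1}/(m^2b^7)\leq Cm^{-0.01}$.
\hfill$\Box$

\begin{lemma}
There is a constant $C_0$ such that, with high probability, every point of $\Z$ lies within $C_0b^2$ of the curve $\W\gamma$, and every point of that curve lies within $C_0b$ of $\Z$.
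\label{lm:denoise}
\end{lemma}

\subparagraph{Proof}
Suppose that the high probability events of Lemmas \ref{lm:coord} and \ref{lm:deconv} obtain and that $m$ is large. If $N_0(g)\geq cb/8$, then $n_0(g)\geq cb/16$. Consider the probability density $\nu_g(t)=\varphi_0(y_g(t))\nu(t)/n_0(g)$, and let $\bar t_g$ be its mean. Because $|\varphi_l(y)|\leq C(1+\|y\|)^{-4}$, it follows from (\ref{eq:local}) that
\[
|n_l(g)|\leq Cb,\qquad\int(t-t_g)^2\nu_g(t)\,dt\leq Cb^2.
\]
Hence $|\bar t_g-t_g|\leq Cb$. Expand $\gamma$ about $\bar t_g$. The linear term integrates to zero, so
\[
g+\frac b{n_0(g)}\left(n_1(g),\ldots,n_k(g)\right)^\top=\int\K_1\gamma(t)\nu_g(t)\,dt=\K_1\gamma(\bar t_g)+O(b^2).
\]
Replacing $n_l/n_0$ by $N_l/N_0$ changes each ratio by $O(b)$, and the left side by $O(b^2)$. By Lemma~\ref{lm:coord}, $z_g=\W\gamma(\bar t_g)+O(b^2)$.

Conversely, given $t$, choose a grid point $g$ within $b/2$ of $\K_1\gamma(t)$. If $|t'-t|\leq b/2$, then $\|y_g(t')\|\leq1$. Thus $n_0(g)\geq cb/4$ and $N_0(g)\geq cb/8$. By (\ref{eq:local}), $|t-t_g|\leq Cb$, and therefore $\|z_g-\W\gamma(t)\|\leq Cb$.
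\hfill$\Box$

\subsection{Graph Structure}

The analysis of Step~3 is deterministic. A path has about $1/b$ edges, and its vertices are displaced from the curve by $O(b^2)$. These errors do not accumulate, because the displacements are normal to the curve.

\begin{lemma}
Suppose that the conclusion of Lemma~\ref{lm:denoise} obtains and that $b$ is sufficiently small. Then Step~3 is well defined, and there exist $\kappa\in\{-1,1\}$ and $t_*\in\Re$ such that, for all $z\in\Z$ and $t\in[0,L]$,
\begin{eqnarray}
\left\|v(z)-\kappa\W\dot\gamma(t)\right\|&\leq&C\left(b+\|z-\W\gamma(t)\|\right),\label{eq:tangent}\\
\left|\ell_z(\W\gamma(t))-t_*-\kappa t\right|&\leq&C\left(b^2+\|z-\W\gamma(t)\|^3\right).\label{eq:cubic}
\end{eqnarray}
\label{lm:isomap}
\end{lemma}

\subparagraph{Proof}
We may take $\W=\I$. Write $z=\gamma(t_z)+e_z$, where $\gamma(t_z)$ is a nearest point of the curve, so that $\|e_z\|\leq C_0b^2$. For every $t$,
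\begin{equation}
|t_z-t|\leq2\|z-\gamma(t)\|/c.
\label{eq:proj}
\end{equation}
Hence every $t\in[0,L]$ lies within $\epsilon$ of some $t_z$.

Suppose that $0<d=t_{z'}-t_z\leq Cb$. We have
\begin{eqnarray*}
\dot\gamma(t_z)^\top(z'-z)&=&\int_{t_z}^{t_{z'}}\dot\gamma(t_z)^\top\dot\gamma(t)\,dt+\left[\dot\gamma(t_z)-\dot\gamma(t_{z'})\right]^\top e_{z'}\\
&&{}+\dot\gamma(t_{z'})^\top e_{z'}-\dot\gamma(t_z)^\top e_z.
\end{eqnarray*}
Unit vectors satisfy $x^\top y=1-\|x-y\|^2/2$, so the first line of the right side is $d(1+O(b^2))$. By the first-order conditions for a nearest point, the second line is nonnegative, and it vanishes if $t_z,t_{z'}\in(0,L)$. The component of $z'-z$ orthogonal to $\dot\gamma(t_z)$ is $O(b^2)$. Therefore
\begin{eqnarray}
\|z'-z\|&\geq&(1-Cb^2)\,d,\label{eq:lower}\\
\|z'-z\|&\leq&(1+Cb^2)\,d\quad\mbox{if $d\geq\epsilon$ and $t_z,t_{z'}\in(0,L)$.}\label{eq:upper}
\end{eqnarray}
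Every edge of the neighborhood graph has $|t_{z'}-t_z|\leq Cb$. Summing (\ref{eq:lower}) along a path gives $d_G(z,z')\geq|t_{z'}-t_z|-Cb^2$ for all $z,z'\in\Z$.

For the reverse inequality, let $t_z\leq t_{z'}$. Starting from $z$, move to a point whose parameter is larger by an amount in $[\epsilon,3\epsilon]$, and repeat while the parameter falls short of $t_{z'}$ by more than $4\epsilon$. Once it falls short by at most $4\epsilon$, which may be so at the outset, move to $z'$. Each move has length at most $4\epsilon+2C_0b^2\leq5\epsilon$, so it follows an edge. The first and last moves exceed their parameter increments by at most $2C_0b^2$, and (\ref{eq:upper}) applies to the others. Thus the graph is connected and
\[
d_G(z,z')=|t_{z'}-t_z|+O(b^2).
\]
It follows that $t_{z_*}$ lies within $O(b^2)$ of the least or the greatest $t_z$. Reversing $\gamma$ if necessary, which determines $\kappa$, we assume the former. With $t_*=-t_{z_*}$, we obtain $r(z)=t_*+t_z+O(b^2)$.

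For each $z$, some $z'$ has $|t_{z'}-t_z|\in[\epsilon,3\epsilon]$, so the choice required in Step~3 is possible. Any permitted choice has $|t_{z'}-t_z|\in[\epsilon/4,5\epsilon]$ and $z'-z=(t_{z'}-t_z)\dot\gamma(t_z)+O(b^2)$. Hence $v(z)=\dot\gamma(t_z)+O(b)$, and (\ref{eq:tangent}) follows from (\ref{eq:proj}). Finally,
\begin{eqnarray*}
\ell_z(\gamma(t))&=&r(z)-v(z)^\top e_z+\int_{t_z}^t\left[1-\tfrac12\|v(z)-\dot\gamma(t')\|^2\right]dt'\\
&=&t_*+t+O\left(b^2+|t-t_z|^3\right),
\end{eqnarray*}
and (\ref{eq:cubic}) also follows from (\ref{eq:proj}).
\hfill$\Box$

\subsection{Convergence of Estimated Arc Lengths}

For each community vertex $i$, define
\[
\xi_i=\frac1\Delta\sum_{j\in V}E_{ij}\,\dot\gamma(t_i)^\top\G^{-1}x_j.
\]
Given $\F$, the $\xi_i$ are independent and centered, with variances at most $C\sigma^2$.

\begin{theorem}
There exist $\F$-measurable $\kappa\in\{-1,1\}$ and $t_*\in\Re$ such that, for each nonempty community $S$,
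\begin{eqnarray}
\frac1{|S|}\sum_{i\in S}\left[\hat t_i-t_*-\kappa(t_i+\xi_i)\right]&=&O_P(b^2)+o_P\left(\sigma|S|^{-1/2}\right),\label{eq:expand}\\
\frac1{|S|}\sum_{i\in S}\left[\hat t_i-t_*-\kappa t_i\right]^2&=&o_P(1).\label{eq:msq}
\end{eqnarray}
In the $1$-sample problem, $\hat t_0=t_*+\kappa t_0+O_P(b^2)$. For the known-curve version, the same statements hold with $\kappa=1$, $t_*=0$, and $\sigma^3+(m\Delta)^{-1/2}$ in place of $b^2$.
\label{thm:expand}
\end{theorem}

\subparagraph{Proof}
Condition on $\F$ and suppose that the high probability events of the preceding lemmas obtain. Then
\[
Y_i^a=\hat\K_a^{-1}\K_ax_i+e_i^a=\W x_i+e_i^a+O(b^2),\qquad
e_i^a=\frac1{\rho m_a}\sum_{j\in V_a}E_{ij}w_j.
\]
The $e_i^a$ are centered and independent over both $i$ and $a$. The $w_j$ are bounded, so $\Ex(\|e_i^a\|^4\mid\F)\leq C(\Delta^2+\Delta)/\Delta^4\leq C\sigma^4$. By the choice of $z_i^a$ and Lemma~\ref{lm:denoise},
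\begin{equation}
\|z_i^a-\W x_i\|\leq C\min\left\{1,\;b+\|e_i^{a-1}\|\right\}.
\label{eq:pilot}
\end{equation}
Because $\ell_z$ is affine, (\ref{eq:cubic}) gives
\[
\hat t_i=t_*+\kappa t_i+\frac13\sum_{a=1}^3v(z_i^a)^\top e_i^a+R_i,\qquad
|R_i|\leq Cb^2+C\sum_{a=1}^3\min\{1,\|e_i^a\|^3\}.
\]
By (\ref{eq:b}), $\Ex(|R_i|\mid\F)\leq Cb^2$. The same bound holds for $R_i^2$, because $R_i$ is bounded.

Next, write $\frac13\sum_av(z_i^a)^\top e_i^a-\kappa\xi_i=\sum_aM_i^a$, where
\[
M_i^a=\frac1\Delta\sum_{j\in V_a}E_{ij}\left[\frac m{3m_a}v(z_i^a)^\top w_j-\kappa\dot\gamma(t_i)^\top\G^{-1}x_j\right].
\]
Given $\F$, the bracket depends only on the edges from $i$ to $V_{a-1}$, which are independent of the edges from $i$ to $V_a$. Hence $M_i^a$ is centered. By (\ref{eq:tangent}) and (\ref{eq:pilot}),
\[
\Ex\left((M_i^a)^2\mid\F\right)\leq C\sigma^2\Big(m^{-2}+b^2+\sigma^2+\frac1m\sum_{j\in V}\|w_j-\W\G^{-1}x_j\|^2\Big).
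\]
This bound does not depend on $i$, and it is $o_P(\sigma^2)$ by Lemma~\ref{lm:coord}. For each $a$, the $M_i^a$ are conditionally independent over $i$, so their average over $S$ is $o_P(\sigma|S|^{-1/2})$. This proves (\ref{eq:expand}), and the same second moment bounds prove (\ref{eq:msq}). The assertion about $\hat t_0$ follows from (\ref{eq:cubic}) and Lemma~\ref{lm:denoise}.

For the known-curve version, (\ref{eq:tangent}) and (\ref{eq:cubic}) hold with $b=0$. The argument is unchanged, except that the only deterministic error is $\|\hat\K_a^{-1}\K_a-\W\|=O_P((m\Delta)^{-1/2})$. The cubic terms contribute $O_P(\sigma^3)$.
\hfill$\Box$

\section{Power Comparison of Restricted Tests}
\label{power}

Let $D$ be the difference between the averages of $t_i$ over $S_1$ and $S_2$, and let $\Xi$ be the corresponding difference for $\xi_i$. In the $1$-sample problem, set $\xi_0=0$. Theorem~\ref{thm:expand} gives
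\begin{equation}
\hat T_1=|D+\Xi|+O_P(b^2)+o_P(\sigma/\sqrt s),\qquad\Xi=O_P(\sigma/\sqrt s).
\label{eq:That}
\end{equation}
For $t\in J$, writing $q=q(t,t')$, define
\begin{eqnarray*}
\Sigma(t)&=&\int\left[\dot\gamma(t)^\top\G^{-1}\gamma(t')\right]^2q(1-\rho q)\,\nu(t')\,dt',\\
I(t)&=&\int\frac{\left[\dot\gamma(t)^\top\gamma(t')\right]^2}{q(1-\rho q)}\,\nu(t')\,dt'.
\end{eqnarray*}
Both functions lie in $[c^2,c^{-2}]$ and are Lipschitz on $J$, uniformly over regular curves.

\subsection{Small Communities}

We begin with the setting of \cite{TGTP}. Their proof rests on the fact that the learnt and known-curve statistics differ by $o_P(1)$. For our statistic, the difference is negligible even on the scale $\sigma$ of the noise.

\begin{theorem}
Consider either the $1$- or the $2$-sample problem, with communities of bounded size.
\begin{enumerate}
\item For arbitrary community distributions, $\hat T_1-T_1=O_P(\sigma)$.
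\item If the community distributions are supported on $J$, then $\hat T_1-T_1=o_P(\sigma)$. Moreover, for any nonrandom critical values with $\hat C_m-C_m=o(\sigma)$, the tests $\{T_1\geq C_m\}$ and $\{\hat T_1\geq\hat C_m\}$ reach the same decision with high probability.
\item Let $\pi_1$ and $\hat\pi_1$ be the power functions of these tests when each uses its own $1-\alpha$ quantile under a null hypothesis that places the communities at a point $\theta_0\in J$. Then
\[
\lim_{m\to\infty}\;\sup\left|\hat\pi_1(h_1,h_2;m)-\pi_1(h_1,h_2;m)\right|=0,
\]
where the supremum is over all regular $(\gamma,\nu)$, all $\theta_0\in J$, and all community distributions supported on $J$.
\end{enumerate}
\label{thm:small}
\end{theorem}

\subparagraph{Proof}
For a community vertex $i$, set $e=\tilde x_i-x_i$. There are boundedly many community vertices, so $\X^\top\X/m=\G+o_P(1)$, and these vertices contribute $O_P(\sqrt\rho)$ to $\X^\top E_i$. Lemma~\ref{lm:ase} gives $e=O_P(\sigma)$ and $\dot\gamma(t_i)^\top e=\xi_i+o_P(\sigma)$. As in (\ref{eq:proj}), $|\tilde t_i-t_i|\leq2\|e\|/c$. Together with (\ref{eq:That}) and (\ref{eq:b}), this proves the first assertion.

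If $t_i\in J$, then $\tilde t_i\in(0,L)$ with high probability, and so $\dot\gamma(\tilde t_i)^\top[\tilde x_i-\gamma(\tilde t_i)]=0$. Expanding this equation gives
\[
\tilde t_i=t_i+\dot\gamma(t_i)^\top e+O(\|e\|^2)=t_i+\xi_i+o_P(\sigma).
\]
Hence both $T_1$ and $\hat T_1$ equal $|D+\Xi|+o_P(\sigma)$.

Given $\F$, the variable $D$ is constant and $\Xi/\sigma$ is a sum of independent centered terms, each bounded by $C\sigma$. With high probability its conditional variance is at least $c^2/(2s)$. By the Berry--Esseen theorem, for every fixed $\eta>0$,
\[
\Pr\left(\big||D+\Xi|-C_m\big|\leq\eta\sigma\right)\leq C\sqrt s\,\eta+o(1).
\]
Outside this event, the probability that the tests disagree tends to zero. Letting $\eta\to0$ proves the second assertion.

Under the null hypothesis in the third assertion, $D=0$, and both statistics converge in distribution to $|N|$ after division by $\sigma\sqrt{\Sigma(\theta_0)/s}$. Both quantiles are therefore $C_\alpha\sigma\sqrt{\Sigma(\theta_0)/s}+o(\sigma)$. Now apply the second assertion along a sequence of models that nearly attains the supremum.
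\hfill$\Box$

\bigskip

The proof also identifies the local power. For communities at points $\theta_1,\theta_2\in J$ within $O(\sigma)$ of $\theta_0$, both tests have power
\begin{equation}
\beta\left((\theta_1-\theta_2)\sqrt{s\Delta/\Sigma(\theta_0)}\right)+o(1).
\label{eq:T1power}
\end{equation}

\subsection{Concentrated Communities}

Suppose now that $h_1$ and $h_2$ are point masses. Then (\ref{eq:T1power}) can be improved, still without knowing the curve, by weighting edges inversely to their variances as in \cite{XX,Xie} and retaining only the learnt tangential direction.

Let vertex $1$ belong to $S_1$. For $j\in V_a$, set $\hat x_j=(m^{-1}\sum_{l\in V}w_lw_l^\top)^{-1}w_j$, and let $\hat q_j$ be the point of $[c,1-c]$ nearest to $\hat x_j^\top z_1^a$. Let $\bar A_{1j}$ and $\bar A_{2j}$ be the averages of $A_{ij}$ over $i\in S_1$ and $i\in S_2$. Define
\[
\hat f_j=\frac{\hat x_j^\top v(z_1^a)}{\hat q_j(1-\rho\hat q_j)},\qquad
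\hat I=\frac1m\sum_{j\in V}\hat f_j^2\,\hat q_j(1-\rho\hat q_j),
\]
\[
\hat T_*=\sqrt{\frac s{\Delta\hat I}}\;\sum_{j\in V}\hat f_j\left(\bar A_{1j}-\bar A_{2j}\right).
\]
The \emph{learnt score test} rejects if $|\hat T_*|\geq C_\alpha$ or $\hat T_1\geq\sqrt\sigma$. The second condition serves to detect distant alternatives.

\begin{theorem}
Consider the $2$-sample problem with communities concentrated at $\theta_1,\theta_2\in J$, of any sizes permitted by (\ref{eq:standing}).
\begin{enumerate}
\item Uniformly over regular curves and $\theta_1,\theta_2\in J$, the learnt score test has power
\[
\beta\left((\theta_1-\theta_2)\sqrt{s\Delta I(\theta_1)}\right)+o(1).
\]
\item Suppose that $s_1+s_2=o(m)$ and $[\theta_0-c,\theta_0+c]\subset J$. For $\mu\in\Re$, set
\[
\delta=\frac\mu{\sqrt{s\Delta I(\theta_0)}},\qquad\theta_1=\theta_0+\frac s{s_1}\delta,\qquad\theta_2=\theta_0-\frac s{s_2}\delta.
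\]
Let $\pi_m(\mu)$ be the power of any test, which may use $\gamma$, $\nu$, $\theta_0$, and the auxiliary latent positions. If $\limsup\pi_m(0)\leq\alpha$ and $\liminf\pi_m(\mu)\geq\alpha$ for every $\mu$, then $\limsup\pi_m(\mu)\leq\beta(\mu)$ for every $\mu$. The learnt score test attains this bound.
\end{enumerate}
\label{thm:score}
\end{theorem}

\subparagraph{Proof}
For the first assertion, set $\delta=\theta_1-\theta_2$ and $\mu_m=\delta\sqrt{s\Delta I(\theta_1)}$. Let
\[
q_j=\gamma(\theta_1)^\top x_j,\qquad f_j=\frac{\dot\gamma(\theta_1)^\top x_j}{q_j(1-\rho q_j)}.
\]
By Lemma~\ref{lm:coord}, $m^{-1}\sum w_lw_l^\top=\W\G^{-1}\W^\top+o_P(1)$. Hence the $\hat x_j$ are bounded with high probability, and $m^{-1}\sum\|\hat x_j-\W x_j\|^2=o_P(1)$. It follows from (\ref{eq:tangent}) and (\ref{eq:pilot}) that
\[
\frac1m\sum_{j\in V}\left[(\hat q_j-q_j)^2+(\kappa\hat f_j-f_j)^2\right]=o_P(1),\qquad\hat I=I(\theta_1)+o_P(1).
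\]
Condition on $\F$ and on the edges from vertex $1$ to $V_{a-1}$. Then the $\hat f_j$, $j\in V_a$, are fixed, and $\sum_{j\in V_a}(\kappa\hat f_j-f_j)(\bar A_{1j}-\bar A_{2j})$ has mean $o_P(\Delta|\delta|)$ and variance $o_P(\Delta/s)$.

We argue along subsequences. By (\ref{eq:That}), $\hat T_1=|\delta|+O_P(\sigma)$. If $|\delta|$ is bounded away from zero, then the power and $\beta(\mu_m)$ both tend to one. Suppose that $\delta\to0$. Given $\F$, the sum $\sum_jf_j(\bar A_{1j}-\bar A_{2j})$ has mean $\Delta\delta[I(\theta_1)+o_P(1)]$ and variance $(\Delta/s)[I(\theta_1)+o_P(1)]$. Each edge contributes at most $C/s$, which is negligible relative to $\sqrt{\Delta/s}$. By the central limit theorem,
\[
\kappa\hat T_*=\mu_m+N_m+o_P(1+|\mu_m|),
\]
where $N_m$ is asymptotically standard normal. If $|\mu_m|\to\infty$, then the power tends to one. If $\mu_m$ converges, then $\hat T_1=O_P(\sigma)$, the condition $\hat T_1\geq\sqrt\sigma$ has vanishing probability, and the power is $\beta(\mu_m)+o(1)$.

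For the second assertion, condition on the auxiliary positions, whose law does not depend on $\mu$. Let $p_e$ and $p_e+d_e$ be the probabilities of edge $e$ under $0$ and $\mu$. The likelihood ratio is $\prod_e(1+\Lambda_e)$, where
\[
\Lambda_e=\frac{d_e(A_e-p_e)}{p_e(1-p_e)},\qquad\max_e|\Lambda_e|\leq C|\delta|\to0.
\]
Under $\mu=0$, the $\Lambda_e$ are independent and centered. The squared displacements of the community vertices from $\theta_0$ sum to $s\delta^2$. Hence the edges that join two community vertices contribute at most $C\rho(s_1+s_2)s\delta^2=o(1)$ to $\sum_e\operatorname{Var}\Lambda_e$. The edges from the communities to $V$ contribute $s\delta^2\Delta[I(\theta_0)+o_P(1)]=\mu^2+o_P(1)$. Linearizing $d_e$ and expanding the logarithm, we obtain
\[
\sum_e\log(1+\Lambda_e)=\mu N_m-\mu^2/2+o_P(1),\qquad
N_m=\sqrt{\frac s{\Delta I(\theta_0)}}\sum_{j\in V}f_j(\bar A_{1j}-\bar A_{2j}),
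\]
with $f_j$ now evaluated at $\theta_0$. Here $N_m$ does not depend on $\mu$ and is asymptotically standard normal.

Let $\phi_m\in[0,1]$ be the test. Every subsequence has a further subsequence along which $(\phi_m,N_m)$ converges in distribution, under $\mu=0$, to some $(\phi,N)$. By Le Cam's third lemma \cite[Chapter 6]{vdV}, $\pi_m(\mu)\to\Ex[\phi\,e^{\mu N-\mu^2/2}]$ for every $\mu$. This limit is the power function of the test $\Ex(\phi\mid N)$ for the mean of one normal observation with unit variance. That test is unbiased of level $\alpha$, so its power is at most $\beta(\mu)$. Attainment follows from the first assertion, because $\theta_1-\theta_2=\delta$ and $I(\theta_1)/I(\theta_0)\to1$.
\hfill$\Box$

\bigskip

Because $\int[\dot\gamma(t)^\top\G^{-1}\gamma(t')][\gamma(t')^\top\dot\gamma(t)]\nu(t')\,dt'=1$, the Cauchy--Schwarz inequality gives $I(t)\geq1/\Sigma(t)$. Thus the local power of the learnt score test is at least (\ref{eq:T1power}). For $s_1=s_2=1$, it has the same noncentrality as the one-step test of Section~\ref{unrestricted}, but one degree of freedom instead of $k$. It therefore has strictly greater local power than that test when $k\geq2$.

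\subparagraph{Example 1 (continued)}
Let $\gamma(t)=\psi(0.3)$, the null position studied in \cite{TGTP}. Equality in $I(t)\geq1/\Sigma(t)$ would require $[\dot\gamma(t)^\top\G^{-1}\psi(\tau)]\,q(1-q)$ to be proportional to $\dot\gamma(t)^\top\psi(\tau)$, where $q=\psi(0.3)^\top\psi(\tau)$. But $q$ is a quadratic in $\tau$ with leading coefficient $-0.26$. The first polynomial thus has degree at least four, and the second has degree at most two. In the $2$-sample problem at this position, the learnt score test has strictly greater local power than $T_1$, although $T_1$ knows the curve.
\hfill$\Box$

\subsection{Large Communities}

Finally, let the communities grow and be spread along the curve. Let ${\mathcal P}$ be the set of models $(\gamma,\nu,h_1,h_2)$ in which $(\gamma,\nu)$ is regular and each community distribution has variance at least $c$. Support in $J$ is no longer required. If the arc lengths $t_i$ were observed, then Welch's test would have power $\pi^*+o(1)$, where
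\[
\pi^*=\beta\left(\frac{\theta_1-\theta_2}{\sqrt{\operatorname{Var}(h_1)/s_1+\operatorname{Var}(h_2)/s_2}}\right).
\]

\begin{defn}[lossless test]
A sequence of tests with power functions $\pi_m$ is \emph{lossless} if $\sup_{\mathcal P}|\pi_m-\pi^*|\to0$.
\end{defn}

The \emph{learnt Welch test} rejects if $\hat T_1\geq C_\alpha(\hat\varsigma_1^2/s_1+\hat\varsigma_2^2/s_2)^{1/2}$, where $\hat\varsigma_1^2$ and $\hat\varsigma_2^2$ are the sample variances of the $\hat t_i$ in the two communities. To show that its range of validity cannot be extended, we construct two curves that have different lengths but generate almost the same random graph. They oscillate with equal amplitudes and unequal frequencies.

\begin{lemma}
For each $k\geq2$ there exist $c_0,c_1>0$ with the following property. If $c\leq c_0$ and $m$ is large, then ${\mathcal P}$ contains two $2$-sample models, one with $\theta_1=\theta_2$ and one with $|\theta_1-\theta_2|\geq c_1/(\Delta\log m)$, under which the laws of $\A$ are within $2/m$ in total variation.
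\label{lm:twins}
\end{lemma}

\subparagraph{Proof}
Constants in this proof depend only on $k$. Set $Q=\lceil\log m\rceil$ and $R=\sqrt{Q/\Delta}$. By (\ref{eq:standing}), $\sqrt Q\,R\to0$. Let
\[
\chi(\tau)=\exp\left[-\tau^{-2}-(1/2-\tau)^{-2}\right]\quad\mbox{for }0<\tau<1/2,
\]
and let $\chi=0$ elsewhere. Cauchy's estimate on a disc of radius $\tau/2$ bounds the $j$th derivative of $\exp(-\tau^{-2})$ by $j!\,(2/\tau)^j\exp(-2/(9\tau^2))$. Maximizing over $\tau$ and applying Leibniz's rule gives
\begin{equation}
\sup|\chi^{(j)}|\leq C^{j+1}(j!)^{3/2}.
\label{eq:gevrey}
\end{equation}

\emph{The two models.} Let $H=1/(e^2C_1\sqrt{Q\Delta})$, where $C_1\geq1$ will be chosen below. Note that $H^2\leq R$. Let $\mathbf e$ be the first coordinate vector. For $\tau\in[0,1]$ and $a=1,2$, set
\[
\psi_0(\tau)=\frac{(1,\tau,\ldots,\tau^{k-1})^\top}{\sqrt{2k}},\qquad
\psi_a(\tau)=\psi_0(\tau)+H^2\chi(\tau)\sin(2\pi a\tau/H)\,\mathbf e.
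\]
In model $a$, the auxiliary positions are $\psi_a(\tau)$ with $\tau$ uniform. The first two derivatives of $\psi_a$ are bounded, and its second coordinate is $\tau/\sqrt{2k}$. Also $\psi_a\to\psi_0$ uniformly, the inner products on $\psi_0$ lie in $[1/(2k),1/2]$, and $\int\psi_0\psi_0^\top d\tau$ is positive definite. After reparametrization, both curves are therefore regular for all small $c$.

The points $\psi_0(0)$, $\psi_0(1/2)$, and $\psi_0(1)$ lie on both curves. Let $L_a$ be the length of $\psi_a([0,1/2])$ and let $L'$ be the common length of $\psi_a([1/2,1])$. Because $\mathbf e$ is orthogonal to $\dot\psi_0$,
\[
\|\dot\psi_a\|=\|\dot\psi_0\|+\frac{2\pi^2a^2H^2\chi^2\cos^2(2\pi a\tau/H)}{\|\dot\psi_0\|}+O(H^3).
\]
By the Riemann--Lebesgue lemma,
\[
L_2-L_1=H^2\left[3\pi^2\int_0^{1/2}\frac{\chi^2}{\|\dot\psi_0\|}\,d\tau+o(1)\right].
\]
Set $w=L'/(2(L_1+L'))$. In both models, let the first community distribution put mass $w$ at $\psi_0(0)$ and mass $1-w$ at $\psi_0(1)$. Let the second put equal masses at $\psi_0(1/2)$ and $\psi_0(1)$. Their arc length variances are bounded away from zero. In model $a$, their Fr\'echet means lie at arc lengths $w(L_a+L')$ and $L'/2$ from $\psi_0(1)$. These agree in model~1. In model~2 they differ by $w(L_2-L_1)\geq c_1/(\Delta\log m)$.

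\emph{One auxiliary vertex.} Fix the positions $x_j$ of all vertices but one, each on either curve. If the remaining vertex has position $x$, then its incident edges have probability mass function
\[
{\mathcal L}(x)=\Big(\prod_jp_j^{A_j}(1-p_j)^{1-A_j}\Big)_{A\in\{0,1\}^{n-1}},\qquad p_j=\rho\,x^\top x_j.
\]
This is a polynomial in $x$ with values in $\ell^1$. Suppose that $x$ is complex and lies within $CR$ of a point of $\psi_0([0,1])$. For large $m$, $\operatorname{Re}p_j\in[\rho/(4k),3/4]$ and $|\operatorname{Im}p_j|\leq C\rho R$, so
\[
|p_j|+|1-p_j|\leq1+\frac{(\operatorname{Im}p_j)^2}{2\operatorname{Re}p_j}+\frac{(\operatorname{Im}p_j)^2}{2(1-\operatorname{Re}p_j)}\leq1+C\rho R^2.
\]
As $n\leq2m$,
\begin{equation}
\|{\mathcal L}(x)\|_1=\prod_j\left(|p_j|+|1-p_j|\right)\leq e^{C\Delta R^2}=e^{CQ}.
\label{eq:complex}
\end{equation}

Define
\[
F(\tau,y)={\mathcal L}\left(\psi_0(\tau)+H^2\chi(\tau)\sin(2\pi y)\,\mathbf e\right),
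\]
which has period one in $y$. If the remaining vertex is drawn from model $a$, then its edges have law $\int_0^1F(\tau,a\tau/H)\,d\tau$.

To compute $\partial_\tau^QF(\tau_0,y)$, we may replace $\chi$ by its Taylor polynomial of degree $Q$ at $\tau_0$. On the complex disc $|\tau-\tau_0|\leq R$, (\ref{eq:gevrey}) bounds that polynomial by $C\sum_{j\leq Q}(C\sqrt Q\,R)^j\leq2C$. Because $H^2\leq R$, (\ref{eq:complex}) applies throughout the disc, and Cauchy's estimate gives
\[
\sup_{\tau,y}\|\partial_\tau^QF(\tau,y)\|_1\leq Q!\,R^{-Q}e^{CQ}\leq\left(C_1\sqrt{Q\Delta}\right)^Q.
\]
This inequality determines $C_1$. Its derivation used nothing about $H$ except that $H^2\leq R$, so the choice is not circular.

Set $F_0(\tau,y)=F(\tau,y)-\int_0^1F(\tau,y')\,dy'$, and let $F_{j+1}$ be the periodic antiderivative of $F_j$ in $y$ that has mean zero. This operation commutes with $\partial_\tau$ and does not increase the supremum norm. All derivatives of $\chi$ vanish at $0$ and $1$, so every $\partial_\tau^lF_j$ vanishes at $\tau=0$ and $\tau=1$. Integrating by parts $Q$ times,
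\[
\int_0^1F_0(\tau,a\tau/H)\,d\tau=\left(-\frac Ha\right)^Q\int_0^1(\partial_\tau^QF_Q)(\tau,a\tau/H)\,d\tau.
\]
The right side has $\ell^1$ norm at most $2(HC_1\sqrt{Q\Delta})^Q=2e^{-2Q}\leq2/m^2$. Thus both edge laws lie within $2/m^2$ of $\int_0^1\!\int_0^1F\,dy\,d\tau$ in $\ell^1$, and within $2/m^2$ of each other in total variation.

\emph{The entire graph.} The community positions have the same distribution in $\Re^k$ in both models. Pass from model~1 to model~2 by changing the distribution of one auxiliary position at a time. Given the other positions, the edges that are not incident to that vertex are independent of those that are, and their law does not change. Each of the $m$ steps therefore changes the law of $\A$ by at most $2/m^2$.
\hfill$\Box$

\bigskip

We can now state our main result.

\begin{theorem}
Assume (\ref{eq:standing}) and let $s\to\infty$.
\begin{enumerate}

\item (True submanifold) If $s=o(\Delta^3)$, then the known-curve version of the Welch test is lossless in both the $1$- and the $2$-sample problem.

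\item (Learnt submanifold) If $s=o(\Delta^2\log^2m)$, then the learnt Welch test is lossless in both problems.

\item (Necessity) Consider the $2$-sample problem, with $k\geq2$ and $c\leq c_0$. If $s/(\Delta\log m)^2$ does not tend to zero, then no sequence of tests based on $\A$ and the community labels is lossless. If $s/(\Delta\log m)^2\to\infty$, then there are alternatives in ${\mathcal P}$ at which $\pi^*\to1$, but at which every such sequence of asymptotic size at most $\alpha$ on ${\mathcal P}$ has power at most $\alpha+o(1)$.

\end{enumerate}
Thus, for $k\geq2$ and $c\leq c_0$, a lossless $2$-sample test on an unknown curve exists if and only if $s=o(\Delta^2\log^2m)$.
\label{thm:main}
\end{theorem}

\subparagraph{Proof}
Suppose that $s=o(\Delta^2\log^2m)$. Because $s\leq m$,
\[
\sqrt s\,b^2\leq\frac{2500\sqrt s}{\Delta\log m}+m^{-0.04}\to0,
\]
and (\ref{eq:That}) gives $\hat T_1=|D|+o_P(s^{-1/2})$. By (\ref{eq:msq}), the sample variances of the $\hat t_i$ differ by $o_P(1)$ from those of the $t_i$, and hence from the variances of the community distributions. The $t_i$ are bounded by $2/c$ and have variances at least $c$. By the Berry--Esseen theorem,
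\[
\frac{D-(\theta_1-\theta_2)}{\sqrt{\operatorname{Var}(h_1)/s_1+\operatorname{Var}(h_2)/s_2}}
\]
is asymptotically standard normal, and the denominator has order $s^{-1/2}$. The power is therefore $\pi^*+o(1)$ along every sequence in ${\mathcal P}$, which proves the second assertion.

For the known-curve version, $b^2$ is replaced by $\sigma^3+(m\Delta)^{-1/2}$. This quantity is $o(s^{-1/2})$ if $s=o(\Delta^3)$, and the same argument proves the first assertion.

For the third assertion, consider the two models of Lemma~\ref{lm:twins}. The rejection probabilities of any test under these models differ by at most $2/m$. In the first model, $\pi^*=\alpha$. The variances are bounded, so in the second model
\[
\pi^*\geq\beta\left(\frac{c_2\sqrt s}{\Delta\log m}\right)
\]
for some $c_2>0$. If $s/(\Delta\log m)^2$ does not tend to zero, then this bound exceeds $\alpha$ by a fixed amount along a subsequence, and no test can approximate both values of $\pi^*$. If the ratio tends to infinity, then $\pi^*\to1$ in the second model. A test whose rejection probability is at most $\alpha+o(1)$ in the first model has power at most $\alpha+o(1)$ in the second.
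\hfill$\Box$

\subparagraph{Example 1 (continued)}
Here $\Delta=m$, so the learnt Welch test is lossless for all community sizes that tend to infinity and satisfy $s_1+s_2\leq m$. The auxiliary vertices need not outnumber the vertices of interest. The same is true if edges are deleted at random until $\Delta=\sqrt m$.
\hfill$\Box$

\section{Discussion}
\label{discuss}

The thesis of \cite{TGTP} is that an unknown curve can be learned well enough to support restricted inference. Our results make that thesis quantitative. For small communities, it holds uniformly over alternatives. For concentrated communities, a learnt test has all of the local power that knowledge of the curve could give an unbiased test. For large dispersed communities, it holds precisely when $s=o(\Delta^2\log^2m)$. For instance, if $\Delta=m^{2/5}$ and $s$ has order $m^{9/10}$, then a lossless test exists when the curve is given in the coordinates of the embedding, and none exists when it is not given.

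The threshold has a geometric interpretation. One vertex is located with error of order $\Delta^{-1/2}$, and deconvolution of many vertices resolves the curve on the finer scale $(\Delta\log m)^{-1/2}$. Oscillations of bounded curvature below that scale can conceal an arc length of order $(\Delta\log m)^{-1}$. The concealed length matters as soon as it is comparable to the sampling error $s^{-1/2}$ of the Fr\'echet means.

Several limitations should be noted. Our theorems concern the statistic of Section~\ref{learnt}; we do not claim that Isomap applied directly to the ASE has the same properties. Unlike \cite{TGTP}, we bound the sampling density above as well as below, and our tuning parameters use $c$ and $\rho$. The numerical constants were chosen to simplify the proofs and are not recommendations for practice. Finally, we have treated only curves of bounded curvature. It remains to find the threshold for smoother curves, and for the manifolds of higher dimension studied in \cite{TP}.

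\end{document}
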